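# A Short Proof of the Regret Bound for Hull-Based Online Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conservative Hull-based Classifier (CHC) calls a costly expert whenever a query falls outside the convex hulls of the labeled queries. Réveillard, Saketos, Proutiere and Combes (2026) bounded its regret by an explicit multiple of $\log^d T$, proportional to the number of flags of the class regions. Their proof rests on the Bárány–Buchta theorem on random polytopes. We give a short, self-contained proof that uses no theorem on random polytopes. Instead of estimating the volume missed in each round, we bound the mean time needed to absorb a fixed point. The analysis then reduces to one lemma about simplices and two elementary integrals. We obtain the same leading constants under the same assumptions, on the hypercube and on the sphere, and remove a factor $\log\log T$ from the error terms.

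## 1 INTRODUCTION

A question-answering system that starts without data must rely on a human expert until it has seen enough examples. If each answer corresponds to a convex region of an embedding space, a query in the convex hull of identically labeled queries can safely be answered without help. Réveillard et al. (2026) analyzed this rule, called CHC, for i.i.d. queries and polytopal regions. The main step of their regret bound is imported from Bárány and Buchta (1993), whose proof Reitzner et al. (2019) describe as "long and intricate". That result gives the missed volume at every sample size, whereas the regret depends only on the sum over sample sizes. *Can this sum be bounded directly, without losing the exact constant?* We show that it can, and make three contributions.

**a. Absorption Times.** We bound the mean time until a point enters the hull in terms of its barycentric coordinates in any simplex contained in its cell (Lemma A.2). The exact constant comes from the determinant of a $d\times d$ matrix.

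**b. Regret Guarantees.** Integrating this bound over a barycentric subdivision proves the main theorem of Réveillard et al. (2026), with a slightly smaller error term (Theorem 4.1). No cap covering, floating body or concentration inequality is needed.

**c. Continuous Densities.** Réveillard et al. conjectured that the density ratio in their bound can be removed. A few more lines confirm this for continuous densities (Corollary 4.2).

## 2 RELATED WORK

We review the existing proof and identify the ideas that we borrow.

**Hull-Based Classification.** Réveillard et al. (2026) start from the Bárány–Buchta expansion and extend it to bounded densities by rejection sampling. They control the random sample sizes with a binomial concentration lemma, and then sum over rounds. We keep their reduction of the regret to expert calls, their idea of extracting a uniform subsample, and their use of the gnomonic projection, which follows Besau et al. (2018). For mean absorption times, subsampling costs an exact factor, so concentration becomes unnecessary.

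**Random Polytopes.** Counting facets through the probability that the caps they cut off are empty goes back to Rényi and Sulanke (1963). Affentranger and Wieacker (1991) found the sharp missed volume for simple polytopes, and Bárány and Buchta (1993) for all polytopes. The former work is the closest to Lemma A.2. It covers most of the missed region by pyramids with apex at a vertex, evaluates them by a Blaschke–Petkantschin change of variables, and controls the remainder through caps containing an edge. We use these pyramids, a coordinate form of that change of variables, and the classical second moment of a random simplex (Reed, 1974), and we derive what we need of each. The differences are that we fix a point and sum over time first, which gives a closed form, and that we handle the remainder with $d$ midpoints.

**Flag Decompositions.** Splitting a polytope into one simplex per flag is an established technique for floating bodies (Schütt, 1991; Besau et al., 2018) and Hilbert geometries (Vernicos and Walsh, 2018). We apply it to absorption times.

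**Point Containment.** Our crude bound (2) is the usual orthant argument, as in Bárány and Larman (1988). Hayakawa et al. (2021) compare the median absorption time of a point with its inverse Tukey depth, and Pafis (2026) uses their result to estimate the missed mass for a wide class of measures. These estimates hold up to dimensional factors, so they do not give the constant in Theorem 4.1.

## 3 MODEL AND OBJECTIVES

### 3.1 Online Classification Problem

We use the model of Réveillard et al. (2026). The embedding space $\mathcal E$ is the hypercube $\mathcal I^d=[0,1]^d$ or the unit sphere $\mathcal S^{d-1}$. It is divided into unknown cells $\mathcal C_1,\dots,\mathcal C_N$, one per label. Queries $q_1,q_2,\dots$ are i.i.d. with law $\mu$.

In each round, the agent may call the expert, in which case it learns the label and receives $\alpha\le0$. Otherwise it guesses without feedback, and receives $\beta\ge0$ if it is right and $\gamma\le\alpha$ if it is wrong. The regret $R_\pi(T)$ of an algorithm $\pi$ is $\beta T$ minus its expected total reward over $T$ rounds.

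### 3.2 Notation and Assumptions

On the hypercube, $\operatorname{hull}_{\mathcal E}(M)$ is the convex hull $\operatorname{conv}(M)$. On the sphere, it is the set of unit vectors in the convex cone generated by $M$. A *flag* of a $d$-dimensional polytope $P$ is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$, and $F(P)$ is the number of flags. We write $|S|$ for the volume of $S$. As in the original theorem, constants in $\mathcal O(\cdot)$ may depend on every parameter except $T$.

**Assumption 3.1.** The cells cover $\mathcal E$ and have disjoint interiors, and each is $\operatorname{hull}_{\mathcal E}$ of a finite set. On the sphere, each $\mathcal C_i$ lies in an open hemisphere $\{y:y^\top e_i>0\}$, for some unit vector $e_i$.

**Assumption 3.2.** The law $\mu$ has a density $f_\mu$ with respect to the Lebesgue or spherical measure on $\mathcal E$, and $0<c\le f_\mu\le C<\infty$ almost everywhere.

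Cells with empty interior almost surely receive no query, and we ignore them.

## 4 ALGORITHM AND REGRET GUARANTEES

### 4.1 Conservative Hull-Based Classifier (CHC)

> **Algorithm 1: CHC** (Réveillard et al., 2026)
>
> Start with $\mathcal Q_1=\dots=\mathcal Q_N=\emptyset$. In round $t$:
> 1. If $q_t\in\operatorname{hull}_{\mathcal E}(\mathcal Q_i)$ for some $i$, guess $i$.
> 2. Otherwise, obtain the label $i$ from the expert and add $q_t$ to $\mathcal Q_i$.

### 4.2 Regret Analysis

**Theorem 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold.*

*(a) If $\mathcal E=\mathcal I^d$ and $d\ge2$, then*
$$R_{\mathrm{CHC}}(T)\le(\beta-\alpha)\frac Cc\,\frac{\sum_{i=1}^NF(\mathcal C_i)}{(d+1)^{d-1}d!}\log^dT+\mathcal O(\log^{d-1}T).$$

*(b) If $\mathcal E=\mathcal S^{d-1}$ and $d\ge3$, then*
$$R_{\mathrm{CHC}}(T)\le(\beta-\alpha)\frac{KC}c\,\frac{\sum_{i=1}^NF(\mathcal C_i)}{d^{d-2}(d-1)!}\log^{d-1}T+\mathcal O(\log^{d-2}T),$$
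*where $K=\max_i\big(\max_{y\in\mathcal C_i}y^\top e_i\,\big/\min_{y\in\mathcal C_i}y^\top e_i\big)^d$.*

The original theorem is the same statement with both error terms multiplied by $\log\log T$.

The proof is given in Appendix A. A query at $x$ triggers a call only until $x$ is absorbed by the hull. If $h(x)$ is the mean absorption time, the expected number of calls is therefore at most $\int\min(T,h)\,d\mu$. We split each cell into one simplex per flag, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Where $\lambda_0\ge\dots\ge\lambda_d$, our bound on $h$ has a main term proportional to $1/(\lambda_1\cdots\lambda_d)$, which produces $\log^dT$. Elsewhere, moving one vertex of the simplex gives a better bound and saves a logarithm.

The leading term comes from arbitrarily small neighborhoods of the vertices of the cells. This gives the following consequence.

**Corollary 4.2.** *If $f_\mu$ is also continuous, then Theorem 4.1 holds with $C/c$ and $KC/c$ replaced by $1$, and with error terms $o(\log^dT)$ and $o(\log^{d-1}T)$ respectively.*

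## 5 CONCLUSION

Summing over time before integrating over space gives an elementary proof of the regret bound for CHC with its exact constant. The argument does not recover the two-sided, fixed-sample-size expansion of Bárány and Buchta, which the regret bound does not need. It would be interesting to know whether absorption times also help to analyze classifiers that guess outside their hulls.

## References

Affentranger, F. and Wieacker, J. A. (1991). On the convex hull of uniform random points in a simple $d$-polytope. *Discrete Comput. Geom.*, 6:291–305.

Bárány, I. and Buchta, C. (1993). Random polytopes in a convex polytope, independence of shape, and concentration of vertices. *Math. Ann.*, 297:467–497.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291.

Besau, F., Schütt, C., and Werner, E. M. (2018). Flag numbers and floating bodies. arXiv:1805.11287.

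Hayakawa, S., Lyons, T., and Oberhauser, H. (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

Pafis, M. (2026). Random polytopes under wet-part doubling. arXiv:2612.01179.

Reed, W. J. (1974). Random points in a simplex. *Pacific J. Math.*, 54:183–198.

Reitzner, M., Schütt, C., and Werner, E. M. (2019). The convex hull of random points on the boundary of a simple polytope. arXiv:1911.05917.

Rényi, A. and Sulanke, R. (1963). Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrsch. Verw. Gebiete*, 2:75–84.

Réveillard, W., Saketos, V., Proutiere, A., and Combes, R. (2026). Minimizing human intervention in online classification. *AISTATS*, PMLR 300:2917–2925. arXiv:2510.23557.

Schütt, C. (1991). The convex floating body and polyhedral approximation. *Israel J. Math.*, 73:65–77.

Vernicos, C. and Walsh, C. (2018). Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.

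## A PROOFS OF SECTION 4

### A.1 Proof of Theorem 4.1

Both cases follow from a statement about a single polytope.

**Proposition A.1.** *Let $P\subset\mathbb R^d$ be a $d$-dimensional polytope, $d\ge2$. Let $q_1,q_2,\dots$ be i.i.d. points whose law, restricted to $P$, has a density $f$ with $0<c\le f\le C$. Put $H_n=\operatorname{conv}(\{q_1,\dots,q_n\}\cap P)$. Then*
$$\sum_{t=1}^T\mathbb P(q_t\in P\setminus H_{t-1})\le\frac Cc\,\frac{F(P)}{(d+1)^{d-1}d!}\log^dT+\mathcal O(\log^{d-1}T).$$

*Proof of Theorem 4.1.* Almost surely no query lies on the boundary of a cell. Each stored hull is contained in its cell, so CHC never guesses wrongly, and its regret is $\beta-\alpha$ times the expected number of calls. A query that is not stored already lies in the stored hull. Hence the stored hull of a cell equals the hull of *all* past queries in that cell.

**(a) Case $\mathcal E=\mathcal I^d$.** Apply Proposition A.1 to each cell and add the bounds.

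**(b) Case $\mathcal E=\mathcal S^{d-1}$.** The gnomonic projection $g(y)=y/(y^\top e_i)$ maps $\mathcal C_i$ onto a polytope $P$ in the hyperplane $\{z:z^\top e_i=1\}$. It preserves rays from the origin, so it maps spherical hulls to convex hulls, and $F(P)=F(\mathcal C_i)$.

An area element $dz$ at $z=g(y)$ is at distance $1/(y^\top e_i)$ from the origin, and its normal makes an angle of cosine $y^\top e_i$ with $y$. It therefore corresponds to spherical area $(y^\top e_i)^d\,dz$. The projected queries thus have density $f_\mu(y)(y^\top e_i)^d$ on $P$, which lies between two positive constants of ratio at most $KC/c$. Send the queries outside $\mathcal C_i$ to a fixed point outside $P$, apply Proposition A.1 in dimension $d-1$, and sum over $i$. ∎

### A.2 Proof of Proposition A.1

Let
$$h(x)=\sum_{n\ge0}\mathbb P(x\notin H_n)=\mathbb E\big[\min\{n:x\in H_n\}\big]$$
be the mean absorption time of $x$. Since $q_t$ is independent of $H_{t-1}$,
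$$\sum_{t=1}^T\mathbb P(q_t\in P\setminus H_{t-1})=\int_P\sum_{n=0}^{T-1}\mathbb P(x\notin H_n)\,f(x)\,dx\le\int_P\min(T,h(x))\,f(x)\,dx.\tag{1}$$

We use two lemmas, proved in Sections A.3 and A.4. In both, $S$ is a $d$-dimensional simplex, $\lambda_0,\dots,\lambda_d$ are the barycentric coordinates of an interior point $x$ of $S$, and $\Pi=\lambda_0\lambda_1\cdots\lambda_d$.

**Lemma A.2 (Absorption in a simplex).** *If $S\subseteq P$ and $f\ge c$ on $S$, then*
$$c|S|\,h(x)\le\frac{2^d}{\Pi},\tag{2}$$
$$c|S|\,h(x)\le\frac1{(d+1)^{d-1}\lambda_1\cdots\lambda_d}+2^{2d+1}\,\frac{\lambda_1+\dots+\lambda_d}{\Pi}.\tag{3}$$

**Lemma A.3 (Two integrals).** *For fixed $A>0$, $r\ge1$ and $j\ne k$,*
$$\int_{[0,1]^r}\min\Big(T,\frac A{y_1\cdots y_r}\Big)dy=\frac A{r!}\log^rT+\mathcal O(\log^{r-1}T),\tag{4}$$
$$\int_{S\cap\{\lambda_j\le\lambda_k\}}\min\Big(T,\frac{A\lambda_j}{\lambda_k\Pi}\Big)dx=\mathcal O(\log^{d-1}T).\tag{5}$$

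*Proof of Proposition A.1.* Given a flag, set $F_d=P$, let $v_j$ be the centroid of $F_j$, and let $S=\operatorname{conv}(v_0,\dots,v_d)$. These $F(P)$ simplices form the barycentric subdivision of $P$. By (1) and $f\le C$, it suffices to prove for each of them that
$$\int_S\min(T,h)\,dx\le\frac{\log^dT}{c\,(d+1)^{d-1}d!}+\mathcal O(\log^{d-1}T).\tag{6}$$
Write $x=\sum_j\lambda_jv_j$, and let $D\subset S$ be the region where $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_d$.

**Inside $D$.** The last term of (3) is at most a constant times $\lambda_1/(\lambda_0\Pi)$, so it contributes $\mathcal O(\log^{d-1}T)$ by (5). For the first term, $dx=d!\,|S|\,d\lambda_1\cdots d\lambda_d$, and $D$ lies in one of the $d!$ orderings of $\lambda_1,\dots,\lambda_d$. By symmetry, this term contributes at most
$$|S|\int_{[0,1]^d}\min\Big(T,\frac1{c|S|(d+1)^{d-1}y_1\cdots y_d}\Big)dy.$$
By (4), this is the right-hand side of (6).

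**Outside $D$.** Here $\lambda_j<\lambda_k$ for some $j<k$. Since $v_j\in F_k$ and $v_k$ is in the relative interior of $F_k$, the point $v_k'=v_k+\varepsilon(v_k-v_j)$ lies in $P$ for some $\varepsilon>0$ independent of $x$. Let $S'\subseteq P$ be the simplex obtained from $S$ by replacing $v_k$ with $v_k'$. As $v_k=(v_k'+\varepsilon v_j)/(1+\varepsilon)$, only two coordinates of $x$ change:
$$\lambda_k'=\frac{\lambda_k}{1+\varepsilon},\qquad\lambda_j'=\lambda_j+\frac{\varepsilon\lambda_k}{1+\varepsilon}.$$
The product of the new coordinates is thus at least $\varepsilon(1+\varepsilon)^{-2}\,\Pi\lambda_k/\lambda_j$. Applying (2) to $S'$ gives $h(x)\le A\lambda_j/(\lambda_k\Pi)$ for a constant $A$. By (5), each pair $j<k$ contributes $\mathcal O(\log^{d-1}T)$. This proves (6). ∎

### A.3 Proof of Lemma A.2

**Reduction to Uniform Samples.** Put $p=c|S|$. The law of a query is a mixture in which the uniform law on $S$ has weight $p$. The queries drawn from this component form an i.i.d. uniform sequence $Y_1,Y_2,\dots$. The gaps between their arrival times have mean $1/p$ and are independent of that sequence. Therefore
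$$p\,h(x)\le u(x):=\sum_{n\ge0}\mathbb P(x\notin Q_n),\qquad Q_n=\operatorname{conv}(Y_1,\dots,Y_n).$$
We bound $u$. By affine invariance, take the vertices of $S$ to be $v_0=0$ and the standard basis vectors $v_1,\dots,v_d$. Then $x=(\lambda_1,\dots,\lambda_d)$, and each $Y_i$ has density $d!$ on $S$.

**Proof of (2).** The claim is symmetric in the vertices, so assume that $\lambda_0$ is the largest coordinate. For each $\sigma\in\{-1,1\}^d$, the simplex with vertices $x$ and $x+\sigma_j\lambda_jv_j$, $1\le j\le d$, then lies in $S$ and has probability $\lambda_1\cdots\lambda_d$. Every closed halfspace containing $x$ contains one of these $2^d$ simplices. By separation, $x\in Q_n$ once each of them holds a sample. Adding the mean waiting times gives
$$u(x)\le\frac{2^d}{\lambda_1\cdots\lambda_d}\le\frac{2^d}\Pi.\tag{7}$$

**Proof of (3).** Let $m_j=(x+v_j)/2$ for $1\le j\le d$. The barycentric coordinates of $m_j$ have product at least $2^{-d-1}\Pi/\lambda_j$, so (7) gives
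$$u(m_j)\le2^{2d+1}\lambda_j/\Pi.\tag{8}$$

*Step 1: once the midpoints are absorbed, a missed $x$ lies in a corner pyramid.* Let $n>d$, so that almost surely $Q_n$ is full-dimensional and each facet has $d$ vertices. Suppose that $Q_n$ contains $m_1,\dots,m_d$ but not $x$. With $s=\lambda_1+\dots+\lambda_d<1$, it contains
$$\sum_{j=1}^d\frac{\lambda_j}s\,m_j=\frac{1+1/s}2\,x.$$
The interval $\{\rho:\rho x\in Q_n\}$ thus contains a number greater than $1$ but omits $1$, so its left endpoint $r$ exceeds $1$. Some facet inequality of $Q_n$ is tight at $rx$ and fails at $\rho x$ for all $\rho<r$. Since it fails at $0$, it can be written $a^\top y\ge1$. Then $a^\top x=1/r<1$, and $a^\top m_j\ge1$ forces $a_j>1$ for every $j$. Moreover, $x$ lies in the convex hull of $0$ and this facet.

*Step 2: sum over $n$.* Let $B$ be the event that $Y_1,\dots,Y_d$ span a hyperplane $\{a^\top y=1\}$ with all $a_j>1$, and that $x\in\operatorname{conv}(0,Y_1,\dots,Y_d)$. On $B$, the hyperplane cuts off from $S$ the simplex with vertices $0$ and $v_j/a_j$, which has probability $V=1/(a_1\cdots a_d)$. For $Y_1,\dots,Y_d$ to form the facet of Step 1, the other $n-d$ samples must avoid this simplex. A union bound gives
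$$\mathbb P(x\notin Q_n)\le\sum_{j=1}^d\mathbb P(m_j\notin Q_n)+\binom nd\,\mathbb E\big[\mathbf 1_B(1-V)^{n-d}\big].$$
For $n\le d$ the first term alone suffices, because $m_1\notin Q_n$ almost surely. Since $\sum_{n\ge d}\binom nd(1-V)^{n-d}=V^{-d-1}$, we obtain
$$u(x)\le\sum_{j=1}^du(m_j)+\mathbb E\big[\mathbf 1_BV^{-d-1}\big].\tag{9}$$

*Step 3: compute the constant.* On $B$, write the coordinates of the samples as $Y_{ij}=U_{ij}/a_j$. Each row $U_i$ of the matrix $U$ lies in $\Sigma=\{z\in[0,1]^d:\sum_jz_j=1\}$, which we equip with Lebesgue measure in its first $d-1$ coordinates. The change of variables is
$$dY=V^{d+1}\,|\det U|\,da\,dU.\tag{10}$$
To check this, note that $a_j\,dY_{ij}=dU_{ij}-U_{ij}\,da_j/a_j$. In the exterior product of these $d^2$ forms, replace the last form of each row $i$ by the row sum $-\sum_jU_{ij}\,da_j/a_j$. The row sums multiply to $\pm V\det U\,da$, and the other forms then contribute only their terms $dU_{ij}$, $j<d$. Hence $V^{-d}\,dY=V|\det U|\,da\,dU$, which is (10).

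The condition $x\in\operatorname{conv}(0,Y_1,\dots,Y_d)$ becomes $(a_1\lambda_1,\dots,a_d\lambda_d)\in\operatorname{conv}(0,U_1,\dots,U_d)$. For fixed $U$, it defines a set of vectors $a$ of volume $|\det U|/(d!\,\lambda_1\cdots\lambda_d)$. The powers of $V$ in (9) and (10) cancel, so dropping the constraints $a_j>1$ gives
$$\mathbb E\big[\mathbf 1_BV^{-d-1}\big]\le\frac{(d!)^d}{\lambda_1\cdots\lambda_d}\cdot\frac1{d!}\int_{\Sigma^d}(\det U)^2\,dU.$$
Expand both determinants and integrate row by row. The Dirichlet integral $\int_\Sigma z_jz_k\,dz=(1+\delta_{jk})/(d+1)!$ yields
$$\frac1{d!}\int_{\Sigma^d}(\det U)^2\,dU=\det\Big(\frac{1+\delta_{jk}}{(d+1)!}\Big)_{j,k=1}^d=\frac{d+1}{((d+1)!)^d}.$$
The last term of (9) is therefore at most $(d+1)^{1-d}/(\lambda_1\cdots\lambda_d)$. Together with (8), this proves (3). ∎

### A.4 Proof of Lemma A.3

If $y$ is uniform on $[0,1]^r$, then $-\log(y_1\cdots y_r)$ has density $s^{r-1}e^{-s}/(r-1)!$. For $T\ge A$ and $L=\log(T/A)$, the integral in (4) thus equals
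$$A\int_0^L\frac{s^{r-1}}{(r-1)!}\,ds+T\int_L^\infty\frac{s^{r-1}e^{-s}}{(r-1)!}\,ds=A\sum_{l=0}^r\frac{L^l}{l!}.$$
This proves (4).

On the domain of (5), some index $m\ne j$ satisfies $\lambda_m\ge1/(d+1)$. We treat each $m$ separately, using the $d$ coordinates other than $\lambda_m$ as integration variables. The Jacobian is constant. With $Z=\prod_{l\ne j,m}\lambda_l$, the integrand is at most
$$\frac1{\lambda_k}\min\Big(T,\frac{(d+1)A}Z\Big).$$
Integrate first over $\lambda_j$, with the factors of $Z$ fixed. If $k\ne m$, then $\lambda_k$ is fixed and $0\le\lambda_j\le\lambda_k$, so $\int d\lambda_j/\lambda_k\le1$. If $k=m$, then $\int d\lambda_j/\lambda_k\le d+1$. What remains is bounded by an integral of the form (4) with $r=d-1$. This proves (5). ∎

The proof of Theorem 4.1 is now complete.

### A.5 Proof of Corollary 4.2

The gnomonic projection preserves continuity of the density, so it suffices to bound (1) when $f$ is continuous on $P$. Keep the notation of Section A.2 and fix $\delta\in(0,1)$. Let $S_\delta=v_0+\delta(S-v_0)$, and let $c_\delta$ and $C_\delta$ be the minimum and maximum of $f$ on $S_\delta$. Below, $A$ denotes constants that may depend on $\delta$.

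On $D\setminus S_{\delta/2}$ we have $\lambda_1\ge\delta/(2d)$, so (2) gives $h\le A\lambda_1/(\lambda_0\Pi)$. A point of $D\cap S_{\delta/2}$ has coordinates $\lambda_1/\delta,\dots,\lambda_d/\delta$ in $S_\delta$, and its remaining coordinate is at least $1/2$. Since $|S_\delta|=\delta^d|S|$, applying (3) to $S_\delta$ gives
$$h(x)\le\frac1{c_\delta|S|(d+1)^{d-1}\lambda_1\cdots\lambda_d}+\frac{A\lambda_1}{\lambda_0\Pi}.$$
The region $S\setminus D$ is treated as before. By Lemma A.3,
$$\int_S\min(T,h)\,f\,dx\le\frac{C_\delta}{c_\delta}\,\frac{\log^dT}{(d+1)^{d-1}d!}+\mathcal O(\log^{d-1}T).$$
Sum over flags, divide by $\log^dT$, and let $T\to\infty$ and then $\delta\to0$. By continuity, $C_\delta/c_\delta\to1$. ∎
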